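\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The Cost of Uncontrollability in Data-Driven Control: A Fundamental Lemma for Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear time-invariant system, a persistently excited initial segment of a trajectory parameterizes every continuation of that trajectory, and no additional data are needed if the system is uncontrollable. We determine what becomes of this form of Willems' fundamental lemma for discrete-time polynomial systems with exact data. First, we show that it holds for every initial state, with Hankel matrices lifted by monomials, under a rank condition on the input alone. The order of excitation is at most a tower of exponentials whose height is the number \(\delta\) of uncontrollable dimensions. Second, a tower of height \(\lfloor(\delta-1)/5\rfloor\) is necessary for any prediction method, even for quadratic systems with measured state. Third, for almost every initial state and input, it suffices to take as many samples as the number of monomials, the state dimension and the horizon combined. As a consequence, predictive control using such online data is equivalent to model predictive control, without controllability, whenever the monomials cover a polynomial input-output recursion of the system. Our methods also show that deciding observability of polynomial systems with rational coefficients is \textsc{Tower}-complete.
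\end{abstract}

\section{Introduction}
Willems' fundamental lemma lets one measured trajectory stand in for the model of a controllable linear time-invariant (LTI) system \cite{willems}. Yu et al.\ \cite{yu} showed that controllability is dispensable when the data are collected online. If the first \(T\) inputs are persistently exciting of order \(n+L\), where \(n\) is the state dimension, then the first \(T\) samples parameterize every length-\(L\) segment of every continuation of the trajectory. They also showed that \(n\) can be replaced by the degree of the minimal polynomial, and they proposed nonlinear systems as a direction for future work. Consider, then, the system
\begin{subequations}\label{sys}
\begin{align}
x_{t+1}&=f(x_t,u_t),\\
y_t&=h(x_t,u_t),
\end{align}
\end{subequations}
with input \(u_t\in\R^m\), state \(x_t\in\R^n\) and output \(y_t\in\R^p\), where \(f\) and \(h\) are real polynomial maps of total degree at most \(d\geq1\). Such a system is uncontrollable as soon as it has a conserved quantity or contains a disturbance generator.

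We address two questions about system \eqref{sys}. First, without controllability, is there a condition on the input alone under which an initial segment of a trajectory parameterizes all its continuations? Second, how much excitation, and how many samples, does this take?

The fundamental lemma has been extended to Hammerstein and Wiener systems \cite{berberich}, Volterra systems \cite{rueda}, bilinear systems \cite{yuan}, feedback linearizable systems \cite{alsalti}, systems with a linear Koopman embedding \cite{shang}, and polynomial systems \cite{sasfi}. These results rely on special structure, or assume a rank condition that involves the response of the system. For general polynomial systems, Sontag and Rouchaleau \cite{rouchaleau} proved that finitely many inputs separate all distinguishable states. Sontag \cite{sontag} proved that the response to one sufficiently long generic input determines the future behavior. Their arguments rest on Hilbert's basis theorem and do not bound the length.

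Bounding the length is difficult even without inputs. There one must decide how many zero outputs force all later outputs to vanish. The general upper bound for this zeroness problem is Ackermannian \cite{benedikt,clemente}. Novikov and Yakovenko \cite{novikov} obtained a tower of exponentials for dimension-preserving maps. Ovchinnikov, Pogudin and Scanlon \cite{ops} obtained a tower for a different question, namely whether a system of difference equations has some infinite solution. We know of no earlier non-elementary lower bound for these lengths.

We show that the cost of dropping controllability is a tower whose height is proportional to the number \(\delta\) of uncontrollable dimensions. A rank condition on the input, with order at most a tower of height \(\delta\), suffices for every polynomial system and every initial state. A tower of height \(\lfloor(\delta-1)/5\rfloor\) is necessary. For example, two quadratic systems with \(22\) measured states can agree under every input for more than \(10^{10^{10}}\) steps and then differ. The cost comes from exceptional initial states and inputs: for almost all of them, a record only slightly longer than the list of monomials is enough. The two bounds also determine the computational complexity of observability, and they lower the bound for zeroness from Ackermannian to a tower. All results concern exact data.

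Section~\ref{sec: theory} states the lemma and the lower bounds. Section~\ref{sec: application} applies them to predictive control and to observability, and Section~\ref{sec: conclusion} concludes.

\textit{Notation:} For a signal \(v\), the vector \(v_{[i,j]}\) stacks \(v_i,\ldots,v_j\). We write \(w_t=(u_t,y_t)\). The vector \(\phi_q(v)\) lists all monomials of degree at most \(q\) in the entries of \(v\), including \(1\). For \(L\leq T\), the lifted Hankel matrix is
\[
H_L^q(v_{[0,T-1]})=\begin{bmatrix}\phi_q(v_{[0,L-1]})&\cdots&\phi_q(v_{[T-L,T-1]})\end{bmatrix}.
\]
Towers are denoted by \(\exp_0(b)=b\) and \(\exp_{j+1}(b)=2^{\exp_j(b)}\). A superscript \(+\) marks the value at the next time step. The dimension of a set is the dimension of its complex Zariski closure.

\section{Extensions of the fundamental lemma to polynomial systems}
\label{sec: theory}
Throughout, the \emph{data} \(w_{[0,T-1]}\) are generated by system \eqref{sys} from an initial state \(x_0\), and \(L\) and \(q\) are positive integers. A \emph{continuation} is the infinite trajectory obtained by applying arbitrary further inputs \(u_T,u_{T+1},\ldots\). We need three definitions.

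\begin{definition}
A length-\(L\) sequence \(\bar w_{[0,L-1]}\) is \emph{parameterizable} by the data if
\[
\phi_q(\bar w_{[0,L-1]})\in\im H_L^q(w_{[0,T-1]}).
\]
The data are \emph{\((L,q)\)-complete} if every length-\(L\) segment of every continuation is parameterizable.
\end{definition}

Completeness is the polynomial counterpart of the property in \cite[Cor.~1]{yu}. One cannot ask for all trajectories that start at \(x_0\), because a polynomial system can store its first input forever.

\begin{definition}
The input \(u_{[0,T-1]}\) is \emph{persistently exciting of order \(\ell\) and degree \(D\)} if \(\ell\leq T\) and \(H_\ell^D(u_{[0,T-1]})\) has full row rank.
\end{definition}

Classical persistency of excitation says that the input segments lie on no hyperplane through the origin. Here they lie on no hypersurface of degree at most \(D\).

\begin{definition}
System \eqref{sys} has \emph{defect at most \(\delta\) with lag \(\nu\)} from \(x_0\) if, for every state \(x\) reachable from \(x_0\) (including \(x_0\)), the states reachable from \(x\) in exactly \(\nu\) steps form a set of dimension at least \(n-\delta\).
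\end{definition}

For an LTI system one can take \(\nu=n\) and let \(\delta\) be the codimension of the controllable subspace. \emph{Every} system has defect at most \(n\) with lag \(0\), so the choice \((\delta,\nu)=(n,0)\) assumes nothing. Define
\begin{equation}\label{eqn: kappa}
\kappa_0=1,\qquad \kappa_{j+1}=\kappa_j+\big(q\,d^{L+\kappa_j}\big)^n .
\end{equation}
Our first result shows that each uncontrollable dimension costs at most one exponential.

\begin{theorem}\label{thm: upper}
Suppose that system \eqref{sys} has defect at most \(\delta\) with lag \(\nu\) from \(x_0\). Let
\begin{equation}\label{eqn: order}
\ell=(n+1)(\nu+\kappa_\delta+L),\qquad D=(q\,d^{\ell})^{\ell}.
\end{equation}
If \(u_{[0,T-1]}\) is persistently exciting of order \(\ell\) and degree \(D\), then the data are \((L,q)\)-complete.
\end{theorem}

\begin{proof}
Given in the Appendix.
\end{proof}

\begin{remark}
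Let \(b=2+n\log_2(qd^{L+1})\). Then \(\kappa_{j+1}\leq2^{b\kappa_j}\), so \(2b\kappa_{j+1}\leq2^{2b\kappa_j}\) and \(\kappa_\delta\leq\exp_\delta(2b)\). Concatenating the points of the grid \(\{0,\ldots,D\}^{m\ell}\) gives a persistently exciting input of length \(T=\ell(D+1)^{m\ell}\). Almost every input of this length is then persistently exciting too. Hence one can take
\[
\ell\leq\exp_\delta(B),\qquad T\leq\exp_{\delta+1}(B),
\]
where \(B\) is a fixed polynomial in \(n,m,\nu,L\) and \(\log_2(2qd)\).
\end{remark}

Theorem~\ref{thm: upper} also says when the data determine the future outputs. The following corollary makes the result of \cite{sontag} effective and replaces genericity by a rank condition.

\begin{corollary}\label{cor: predict}
Compute \(\ell\) and \(D\) from \eqref{eqn: kappa} and \eqref{eqn: order} with \((n,\delta,\nu,L,q)\) replaced by \((2n,2n,0,1,1)\), and let \(u_{[0,T-1]}\) be persistently exciting of order \(\ell\) and degree \(D\). If two systems of the form \eqref{sys}, each from some initial state, generate the same data, then their outputs agree under every continuation of the input.
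\end{corollary}

To prove this, apply Theorem~\ref{thm: upper} to the two systems in parallel, with the difference of their outputs as the output. The corresponding rows of the Hankel matrix are zero.

The next theorem shows that the tower cannot be avoided, either in the order of excitation or in the number of samples. Define
\begin{equation}\label{eqn: K}
K_0=2,\qquad K_{r+1}=K_r\,2^{K_r-1}.
\end{equation}
Then \(K_r\geq\exp_r(2)\), and the sequence begins \(2,\ 4,\ 32,\ 2^{36},\ 2^{2^{36}+35}\).

\begin{theorem}\label{thm: lower}
(a) Let \(1\leq\delta<n\) and \(r=\lfloor(\delta-1)/5\rfloor\). There are two systems \eqref{sys} with \(d=2\), \(m=1\) and \(y_t=x_t\), both of defect at most \(\delta\) with lag \(n\) from a common initial state, with the following property. Whenever \(u_{[0,T-1]}\) vanishes at all times \(t\equiv-1\pmod{K_r}\),
\begin{itemize}
\item the two systems generate the same data, but their outputs differ under some continuation of the input;
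\item the data are not \((L,q)\)-complete for any \(L\leq T\) and \(q\geq2\).
\end{itemize}
Such inputs include every input of length \(T<K_r\). For every \(D\), they also include an input that is persistently exciting of order \(K_r-1\) and degree \(D\).

(b) Let \(r\geq1\) and \(k=K_r-3\). There are a system \eqref{sys} without inputs, with \(d=2\), \(n=5r+15\) and \(p=1\), and times \(t_0<\cdots<t_{k-1}\), with the following property. For every \((b_0,\ldots,b_{k-1})\in\{0,1\}^k\), some initial state gives \(y_{t_s}=b_s\) for all \(s\), and \(y_t=0\) at all other times before \(t_{k-1}\).
\end{theorem}

\begin{proof}
Given in the Appendix.
\end{proof}

\begin{remark}
Part (a) applies to every prediction method and to inputs chosen by feedback. Part (b) shows that, when the state is hidden, the number of errors is also a tower. If the bits are uniformly random, then any causal predictor makes at least \((K_r-3)/2\) errors on average, even if it knows \(f\) and \(h\). The systems in Theorem~\ref{thm: lower} use real algebraic numbers, in general irrational, as coefficients and initial states.
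\end{remark}

Like the linear lemma, Theorem~\ref{thm: upper} covers every initial state. If a null set of initial states and inputs may be excluded, then controllability can be dropped at almost no cost.

\begin{theorem}\label{thm: generic}
Fix a system \eqref{sys}. Let \(S=\binom{(m+p)L+q}{q}\) be the number of rows of \(H_L^q(w_{[0,T-1]})\), and let \(T\geq S+n+L-1\). Then the data are \((L,q)\)-complete for all \((x_0,u_{[0,T-1]})\) outside the zero set of a nonzero real polynomial, which depends on the system.
\end{theorem}

\begin{proof}
Given in the Appendix.
\end{proof}

The proof is the usual Krylov subspace argument, carried out over a field of rational functions. Generic initial states are used in a related way for autonomous recursions in \cite{clemente}. Generic experiments for identification are studied in \cite{boulle}, whereas in Theorem~\ref{thm: generic} the system need not be identifiable from any single trajectory.

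\section{Applications}
\label{sec: application}
We give one consequence for control design and one for system analysis.

\subsection{Online data-enabled predictive control}
Suppose that the trajectories of system \eqref{sys} obey a recursion
\begin{equation}\label{eqn: narx}
y_k=G(w_{[k-N,k-1]},u_k),\qquad k\geq N,
\end{equation}
where \(G\) is an unknown polynomial map of degree at most \(q\). If the state is measured, this holds with \(N=1\) and \(q=d\). At time \(t\geq T\), model predictive control (MPC) minimizes a cost \(J\) over the future trajectories \(\bar w_{[t,t+M-1]}\) that start at the true state \(x_t\) and lie in a constraint set \(\mathbb{W}\). The polynomial counterpart of the online data-enabled predictive control problem \cite{coulson,yu} is
\begin{equation}\label{opt: deepc}
\begin{array}{ll}
\underset{\bar w,\ g_t,\ldots,g_{t+M-1}}{\mbox{minimize}} & J(\bar w_{[t,t+M-1]})\\
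\mbox{subject to} & \bar w_{[t-N,t-1]}=w_{[t-N,t-1]},\\
&\phi_q(\bar w_{[k-N,k]})=H^q_{N+1}(w_{[0,T-1]})\,g_k,\\
& t\leq k<t+M,\quad \bar w_{[t,t+M-1]}\in\mathbb{W}.
\end{array}
\end{equation}

If the data are \((N+1,q)\)-complete, then \eqref{opt: deepc} and MPC have the same feasible trajectories, for every horizon \(M\) and every \(t\geq T\). In one direction, a true future trajectory is part of a continuation, so its segments are parameterizable. In the other direction, \eqref{eqn: narx} is a linear relation among the entries of a lifted segment. Every column of the Hankel matrix satisfies it, hence so does every parameterizable segment. By induction on \(k\), each feasible \(\bar y_k\) is the true response to \(\bar u_{[t,k]}\). The equivalence therefore holds under the hypotheses of either Theorem~\ref{thm: upper} or Theorem~\ref{thm: generic}, with \(L=N+1\).

As an example, let \(y=x\in\R^3\) and \(x_1^+=x_1x_2+u\), where the disturbance state \((x_2,x_3)\) is rotated through a fixed angle at each step. Since \(x_2^2+x_3^2\) is conserved, no single trajectory parameterizes all trajectories when \(q=2\). Nevertheless, Theorem~\ref{thm: generic} applies with \(L=q=2\) and \(S=45\). For almost every initial state and input, \(49\) samples make \eqref{opt: deepc} equivalent to MPC from then on.

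\subsection{The complexity of observability}
System \eqref{sys} is \emph{observable} if any two distinct real states give different outputs under some input sequence. For LTI systems this is a rank test. For polynomial systems it is a finite-time property \cite{rouchaleau}, and our bounds determine how hard it is to decide.

A function is elementary if it can be computed in time bounded by a tower of fixed height. The class \textsc{Tower} consists of the problems decidable in time \(\exp_r(2)\), where \(r\) is an elementary function of the input size. Completeness refers to elementary many-one reductions \cite{schmitz}. A \textsc{Tower}-complete problem is primitive recursive but has no elementary algorithm.

\begin{theorem}\label{thm: complexity}
Given polynomial maps \(f\) and \(h\) with rational coefficients, deciding whether system \eqref{sys} is observable is \textsc{Tower}-complete. Hardness holds already for systems without inputs whose degree is bounded by an absolute constant.
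\end{theorem}

\begin{proof}
Given in the Appendix.
\end{proof}

The proofs have two further consequences. First, consider a system without inputs and take \(q=L=1\) in \eqref{eqn: kappa}. By Lemma~\ref{lem: chain} below, if the first \(\kappa_n\) outputs vanish, then all outputs vanish. Zeroness of polynomial recursive sequences over \(\mathbb{Q}\) is therefore in \textsc{Tower}, which improves the Ackermannian bound recorded in \cite{clemente}. We prove no complexity lower bound for that problem. Second, the tower in the effective difference Nullstellensatz of \cite{ops} cannot be replaced by an elementary bound; see Remark~\ref{rem: ops}.

\section{Conclusions}
\label{sec: conclusion}
The online form of Willems' fundamental lemma holds for polynomial systems without controllability. A guarantee for all initial states requires a tower of samples, of height proportional to the number of uncontrollable dimensions. A guarantee for almost all initial states and inputs requires about one sample per monomial. Our upper and lower bounds on the height differ by a factor of about five. The exact height remains open, as does the worst case over rational coefficients and rational initial states.

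\section*{Appendix}
\paragraph*{Algebraic preliminaries}
A variety is a Zariski closed subset of a complex affine space. Its degree is the sum of the degrees of its irreducible components, and so bounds their number. We use three standard facts about a variety \(Z\subseteq\C^N\) \cite{heintz,schnorr}.
\begin{enumerate}
\item[(F1)] If \(Z\) is defined by \(k\) polynomials of degree at most \(\Delta\), where \(\Delta\geq1\), then \(\deg Z\leq\Delta^{\min(k,N)}\).
\item[(F2)] The closure of the image of \(Z\) under a linear map has degree at most \(\deg Z\).
\item[(F3)] If \(Z\neq\C^N\), then some nonzero polynomial of degree at most \(\deg Z\) vanishes on \(Z\).
\end{enumerate}

For a variety \(C\subseteq\C^n\), let \(F(C)\) be the closure of \(f(C\times\C^m)\). If \(C\) is irreducible, then so is \(F(C)\). The iterate \(F^t(C)\) is the closure of the set of states reachable from \(C\) in exactly \(t\) steps with complex inputs. For a variety \(V\subseteq\C^n\) and \(0\leq k\leq\infty\), let
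\[
V_k=\{x\in\C^n: F^t(\{x\})\subseteq V\text{ for all }0\leq t<k\}.
\]
Thus \(C\subseteq V_k\) if and only if \(F^t(C)\subseteq V\) for all \(t<k\).

The induction in the next lemma adapts the argument with sequences of irreducible varieties in \cite{ops}. Here each variety determines its successor, which lets us draw a conclusion about a given trajectory.

\begin{lemma}\label{lem: chain}
Let \(V\) be defined by polynomials of degree at most \(qd^L\). Let \(C\subseteq V_{\kappa_j}\) be an irreducible variety with \(\dim F^t(C)\geq n-j\) for all \(t<\kappa_j\). Then \(C\subseteq V_\infty\). In particular, \(V_{\kappa_n}=V_\infty\).
\end{lemma}

\begin{proof}
If \(j=0\), then \(C=\C^n\subseteq V\), so \(V_\infty=\C^n\).

Assume the claim for \(j\), and put \(k=\kappa_j\) and \(M=(qd^{L+k})^n\), so that \(\kappa_{j+1}=k+M\). Substitute the state at each time \(t<k\) into the equations of \(V\), and collect the coefficients of the monomials in the inputs. This shows that \(V_k\) is defined by polynomials of degree at most \(qd^{L+k}\). By (F1), it has at most \(M\) components.

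Let \(C\) satisfy the hypotheses for \(j+1\), and write \(C_t=F^t(C)\). For \(s=0,\ldots,M\) we have \(C_s\subseteq V_k\), so we may choose a component \(Y_s\) of \(V_k\) containing \(C_s\). Then \(F^t(Y_s)\supseteq C_{s+t}\) for all \(t\). There are two cases.

Suppose that, for some \(s\), this inclusion is strict for all \(t<k\). Both sides are irreducible and \(s+t<\kappa_{j+1}\), so
\[
\dim F^t(Y_s)\geq\dim C_{s+t}+1\geq n-j,\qquad t<k.
\]
The induction hypothesis gives \(Y_s\subseteq V_\infty\), hence \(C_t\subseteq V\) for \(t\geq s\). The same inclusion holds for \(t<s\) by assumption.

Otherwise, for every \(s\), equality holds at some \(t<k\), and therefore \(F^k(Y_s)=C_{s+k}\). Two of the \(M+1\) chosen components coincide, so \(C_{s+k}=C_{s'+k}\) for some \(s<s'\leq M\). Every \(C_t\) then equals one of \(C_0,\ldots,C_{s'+k-1}\), all of which lie in \(V\).

In both cases \(C\subseteq V_\infty\). The last assertion follows by taking \(j=n\) and letting \(C\) be a point.
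\end{proof}

\paragraph*{Proof of Theorem~\ref{thm: upper}}
A vector in the left kernel of \(H_L^q(w_{[0,T-1]})\) is a real polynomial \(P\), of degree at most \(q\), that vanishes on all length-\(L\) segments of the data. It suffices to show that any such \(P\) vanishes on all length-\(L\) segments of all continuations.

Let \(g(x,v)\) be the value of \(P\) on the segment generated from the state \(x\) by the inputs \(v\in\C^{mL}\). Then \(\deg g\leq qd^L\). Set
\[
V=\{x\in\C^n: g(x,v)=0\text{ for all }v\}.
\]
If \(x_s\in V_\infty\) for some \(s\leq T-L\), we are done: segments that start before time \(s\) belong to the data, and all others start in \(V\). Suppose instead that \(x_s\notin V_\infty\) for all \(s\leq T-L\). We will contradict persistency of excitation.

Put \(\tau=\nu+\kappa_\delta\). We first claim that
\begin{equation}\label{eqn: outside}
x_s\notin V_\tau,\qquad 0\leq s\leq T-L.
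\end{equation}
If \(x_s\in V_\tau\), then \(C=F^\nu(\{x_s\})\) lies in \(V_{\kappa_\delta}\). Each \(F^t(C)\) contains the \(\nu\)-step reachable set of a real state reachable from \(x_0\), and so has dimension at least \(n-\delta\). Lemma~\ref{lem: chain} gives \(C\subseteq V_\infty\). Since also \(x_s\in V_\nu\), we obtain \(x_s\in V_\infty\), which was excluded. This proves \eqref{eqn: outside}.

Put \(\beta=\tau+L\), so that \(\ell=(n+1)\beta\). Let \(Z\subseteq\C^n\times\C^{m\ell}\) consist of the initial states and inputs whose length-\(\ell\) trajectory has \(P=0\) on every length-\(L\) segment. It is defined by at most \(\ell\) polynomials of degree at most \(qd^\ell\), so \(\deg Z\leq D\) by (F1). Let \(Z^\circ\) be the open subset of \(Z\) on which the states at times \(0,\beta,\ldots,n\beta\) all lie outside \(V_\tau\). By \eqref{eqn: outside},
\begin{equation}\label{eqn: data in Z}
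(x_s,u_{[s,s+\ell-1]})\in Z^\circ,\qquad 0\leq s\leq T-\ell.
\end{equation}

Split the inputs into \(n+1\) blocks of length \(\beta\). Let \(Z^\circ_i\) be the projection of \(Z^\circ\) onto the initial state and the first \(i\) blocks. A point of \(Z_i^\circ\), with \(i\leq n\), determines the state at time \(i\beta\), and this state is not in \(V_\tau\). Hence, for some \(t<\tau\), the value of \(P\) on the segment starting at time \(i\beta+t\) is a nonzero polynomial in the inputs of the next block. Every fiber of \(Z^\circ_{i+1}\to Z^\circ_i\) therefore has dimension at most \(m\beta-1\). It follows that
\[
\dim Z^\circ\leq n+(n+1)(m\beta-1)=m\ell-1 .
\]

The closure of \(Z^\circ\) is a union of components of \(Z\), so it has degree at most \(D\). By (F2), its projection onto \(\C^{m\ell}\) lies in a proper subvariety of degree at most \(D\). By (F3) and \eqref{eqn: data in Z}, a nonzero polynomial of degree at most \(D\) vanishes on every \(u_{[s,s+\ell-1]}\). Its real or imaginary part is a nonzero vector in the left kernel of \(H_\ell^D(u_{[0,T-1]})\), a contradiction. \qed

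\paragraph*{Proof of Theorem~\ref{thm: lower}}
Call a signal a \emph{\(K\)-clock} if it equals \(1\) on one residue class modulo \(K\) and \(0\) elsewhere. The times at which it equals \(1\) are its \emph{ticks}. We build each clock from the previous one, in the manner of the nested counters used for non-elementary lower bounds in complexity theory (see \cite{schmitz}). Complex variables stand for pairs of real ones. Let \(\psi(z)=(1+\operatorname{Re}z)/2\). On the unit circle,
\begin{equation}\label{eqn: double}
\psi(z^2)=(2\psi(z)-1)^2 .
\end{equation}
Moreover, if \(z^{2^k}=1\), then
\begin{equation}\label{eqn: test}
\prod_{i=0}^{k-1}\psi(z^{2^i})=\begin{cases}1,&z=1,\\0,&z\neq1,\end{cases}
\end{equation}
because for \(z\neq1\) the repeated squares pass through \(-1\) before they reach \(1\). Thus \(k\) steps suffice to test a counter with \(2^k\) values exactly.

\emph{The clock.} We claim that for each \(r\geq0\) some map of \(\R^{5r+1}\), of degree at most two, has a periodic orbit with one coordinate equal to a \(K_r\)-clock. For \(r=0\), take \(c^+=1-c\) and the orbit \(0,1,0,1,\ldots\).

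Suppose that \(c\) is a \(K\)-clock, and put \(k=K-1\). Shift time so that the ticks occur at \(t\equiv k\pmod K\). Let \(\zeta\) be a primitive \(2^k\)-th root of unity. Add the variables \(\omega\in\C\) and \(\alpha,a,c'\in\R\), with the quadratic updates
\begin{equation}\label{eqn: clock}
\begin{aligned}
\omega^+&=\omega+c\,(\zeta-1)\,\omega,\\
\alpha^+&=(2\alpha-1)^2+c\,(\psi(\zeta\omega)-1),\\
a^+&=a\alpha+c\,(1-a),\\
(c')^+&=c\,a .
\end{aligned}
\end{equation}
For \(t=sK+j\) with \(0\leq j\leq k\), set
\[
\omega_t=\zeta^s,\qquad \alpha_t=\psi(\zeta^{s2^j}),\qquad a_t=\prod_{i<j}\psi(\zeta^{s2^i}),
\]
and let \(c'_t=c_{t-1}a_{t-1}\). For \(j<k\) we have \(c_t=0\), and \eqref{eqn: clock} follows from \eqref{eqn: double}. For \(j=k\) we have \(c_t=\alpha_t=1\). The updates then give \(\omega^+=\zeta^{s+1}\), \(\alpha^+=\psi(\zeta^{s+1})\) and \(a^+=1\), as required. By \eqref{eqn: test}, the value of \(a\) at this tick is \(1\) if \(2^k\) divides \(s\), and \(0\) otherwise. So \(c'\) is a \(K2^k\)-clock, which proves the claim.

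\emph{Part (a).} Take a \(K_r\)-clock \(c\) with ticks at \(t\equiv-1\pmod{K_r}\). Append a shift register of length \(n-5r-1\geq1\), initially zero. Feed the register with \(u_t\) in the first system and with \((1+c_t)u_t\) in the second. In both systems the register can be given any content in \(n\) steps, so the defect is at most \(5r+1\leq\delta\).

If the input vanishes at all ticks before time \(T\), the two systems generate the same data, and the quadratic monomial \(c_tu_t\) vanishes on those data. A nonzero input at a later tick separates the two systems. It also produces a segment on which this monomial is nonzero, and such a segment is not parameterizable. Finally, there is no tick before time \(T\) if \(T<K_r\), and the blocks of \(K_r-1\) free inputs between ticks can enumerate the grid \(\{0,\ldots,D\}^{K_r-1}\).

\emph{Part (b).} Put \(K=K_r\) and \(k=K-3\), and take a \(K\)-clock \(c\) with ticks at \(t\equiv k\pmod K\). Two delay variables provide a \(K\)-clock \(\hat c\) with ticks at \(t\equiv K-1\). Add \(z,\eta,v,v'\in\C\) and \(\alpha,\alpha',a,y\in\R\), with
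\begin{align*}
v^+&=\eta^2-\eta, & \eta^+&=\eta+cv,\\
(v')^+&=z(\bar\eta-1), & z^+&=z+yv',\\
a^+&=a\alpha'+1-\alpha, & y^+&=ca,
\end{align*}
and
\begin{align*}
\alpha^+&=(2\alpha-1)^2+\hat c\,(\psi(z)-1),\\
(\alpha')^+&=(2\alpha'-1)^2+\hat c\,(\psi(\eta)-1).
\end{align*}
This is a quadratic system of dimension \(5r+15\), with output \(y\). Let \(\zeta\) be a primitive \(2^k\)-th root of unity, and set
\[
\eta^{(s)}=\zeta^{2^s},\qquad z^{(s)}=\zeta^{\sum_{i=s}^{k-1}b_i2^i}.
\]
We show that, at time \(sK\),
\begin{equation}\label{eqn: invariant}
(z,\eta,\alpha,\alpha',y)=\big(z^{(s)},\eta^{(s)},\psi(z^{(s)}),\psi(\eta^{(s)}),0\big).
\end{equation}
Choose the initial state so that this holds for \(s=0\), with \(v=v'=a=0\).

Assume \eqref{eqn: invariant} for some \(s<k\), and refer to time \(sK+j\) as phase \(j\). At each phase \(j<K\), the variables \(\alpha\) and \(\alpha'\) are the values of \(\psi\) at the \(2^j\)-th powers of \(z^{(s)}\) and \(\eta^{(s)}\). At phase \(k-1-s\) these powers are \((-1)^{b_s}\) and \(-1\), so \(\alpha=1-b_s\), \(\alpha'=0\) and \(a^+=b_s\). At all later phases \(\alpha=\alpha'=1\), so \(a\) keeps this value. Hence \(a=b_s\) at the tick of \(c\), which is phase \(k\).

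At phase \(k+1\) we then have \(y=b_s\), \(\eta=\eta^{(s+1)}\) and \(v'=z^{(s)}(\bar\eta^{(s)}-1)\). At every other phase \(y=0\). At phase \(k+2=K-1\) we have \(z=z^{(s+1)}\) and \(\hat c=1\), so the next step gives \eqref{eqn: invariant} for \(s+1\). The claim follows with \(t_s=sK+k+1\). \qed

\paragraph*{Proof of Theorem~\ref{thm: generic}}
The irreducible varieties \(F^t(\C^n)\) decrease, and they are constant once two consecutive ones agree. Hence \(X=F^n(\C^n)\) satisfies \(F(X)=X\). The polynomial functions of \(x\in X\) and finitely many of \(u_0,u_1,\ldots\) form an integral domain. Let \(\mathbb F\) be its field of fractions. The shift
\[
(\sigma g)(x,u_0,u_1,\ldots)=g(f(x,u_0),u_1,u_2,\ldots)
\]
is injective because \(F(X)=X\), so it extends to \(\mathbb F\).

Let \(\varphi_t\in\mathbb F^S\) be the lifted segment starting at time \(t\), as a function of the initial state \(x\in X\) and the inputs. Then \(\sigma\varphi_t=\varphi_{t+1}\). Let \(\rho\) be the first index for which \(\varphi_\rho\) lies in the \(\mathbb F\)-span of \(\varphi_0,\ldots,\varphi_{\rho-1}\), so that \(1\leq\rho\leq S\). Applying \(\sigma\) repeatedly shows that every \(\varphi_t\) lies in this span. All minors of order \(\rho+1\) of \([\varphi_0\ \varphi_1\ \cdots]\) therefore vanish, for all \(x\in X\) and all inputs. Some minor \(\Delta\) of order \(\rho\) of the first \(\rho\) columns is nonzero in \(\mathbb F\).

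The states \(x_n\) obtained from complex initial states and inputs are dense in \(X\). Hence \(\Delta(x_n,u_{[n,n+\rho+L-2]})\) is a nonzero real polynomial in \((x_0,u_{[0,T-1]})\). Where it does not vanish, the lifted segments starting at times \(n,\ldots,n+\rho-1\) span all those starting at times \(t\geq n\), in every continuation. These \(\rho\) segments, and all earlier ones, belong to the data because \(n+\rho-1\leq T-L\). \qed

\paragraph*{Proof of Theorem~\ref{thm: complexity}}
For membership, apply Lemma~\ref{lem: chain} with \(q=L=1\) to two copies of the system driven by the same input, and to
\[
V=\{(x,x')\in\C^{2n}: h(x,u)=h(x',u)\text{ for all }u\}.
\]
The indistinguishable pairs are the real points of \(V_\infty=V_{\kappa_{2n}}\), where \eqref{eqn: kappa} is taken in dimension \(2n\). Equations for this variety can be computed in time elementary in \(\kappa_{2n}\) and the input size. The existence of a real solution with \(x\neq x'\) can then be decided in elementary time \cite{basu}.

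For hardness, we construct an autonomous system with state \(\xi\), together with a list \(\chi(\xi)=0\) of polynomial equations, called checks. Call a real trajectory \emph{valid} if it satisfies all checks at all times. Add a variable \(z\) with \(z^+=z\), and take \((\xi,z\chi(\xi))\) as the output. Two distinct states are indistinguishable exactly when they share the same \(\xi\) and its trajectory is valid. The system is thus observable if and only if no valid trajectory exists.

\emph{A clock that checks itself.} Write \([c\,?\,X:Y]\) for \(cX+(1-c)Y\). Start from \(c^+=1-c\), with the check \(c(1-c)=0\). Given \(c\), add a level with variables \(\eta,\omega\in\C\) and \(\alpha,\alpha',a,c'\in\R\), and with updates
\begin{align*}
\eta^+&=\eta,\qquad \omega^+=[c\,?\,\eta^2\omega:\omega],\\
\alpha^+&=[c\,?\,\psi(\eta^2\omega):(2\alpha-1)^2],\\
(\alpha')^+&=[c\,?\,\psi(\eta):(2\alpha'-1)^2],\\
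a^+&=[c\,?\,1:a\alpha],\qquad (c')^+=ca .
\end{align*}
Its checks are
\[
|\eta|^2=|\omega|^2=1,\qquad c(\alpha-1)=0,\qquad c\alpha'=0 .
\]
All coefficients are rational, and the degree is at most four.

Suppose that a trajectory is valid and that \(c\) is a \(K\)-clock from some time on. Put \(k=K-1\). Each tick reloads \(\alpha\), \(\alpha'\) and \(a\). At the next tick, \eqref{eqn: double} gives \(\alpha=\psi(\omega^{2^k})\) and \(\alpha'=\psi(\eta^{2^k})\). The checks force \(\omega^{2^k}=1\) and \(\eta^{2^k}=-1\). Hence \(\zeta=\eta^2\) has order exactly \(2^k\), and \(\omega\) runs cyclically through its powers. By \eqref{eqn: test}, \(a\) eventually equals \(1\) at every \(2^k\)-th tick and \(0\) at the other ticks. So \(c'\) is eventually a \(K2^k\)-clock.

Conversely, the periodic orbit of \eqref{eqn: clock} passes all checks of this level if we take \(\eta^2=\zeta\) and \(\alpha'_{sK+j}=\psi(\eta^{2^j})\).

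\emph{Simulating a machine.} Fix a language in \textsc{Tower} and a word. Two-counter machines simulate Turing machines with elementary overhead \cite{minsky,schmitz}. We can therefore compute, in elementary time, a number \(r\geq1\) and a deterministic two-counter machine with the following property. Started with empty counters, it halts within \(\exp_r(2)\) steps if the word is in the language, and never halts otherwise. Each non-halting instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

Use \(r+1\) levels. Let \(c\) be the signal that drives the last one, and let \(\eta\) and \(a\) belong to that level. Put \(k=K_r-1\) and \(\zeta=\eta^2\). Represent the current instruction by indicator variables \(e_i\), and the value \(v\) of counter \(l\in\{1,2\}\) by \(\gamma_l=\zeta^v\). Add the test registers
\[
\alpha_l^+=[c\,?\,\psi(\gamma_l^+):(2\alpha_l-1)^2],\qquad a_l^+=[c\,?\,1:a_l\alpha_l].
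\]
By \eqref{eqn: test}, if a tick sets \(\gamma_l=\zeta^v\) with \(0\leq v<2^k\), then at the next tick \(a_l\) is the indicator of \(v=0\).

One machine step is now a polynomial map \(\Phi\) of bounded degree. Each new indicator is a sum of terms \(e_i\), \(e_ia_l\) or \(e_i(1-a_l)\). The new value of \(\gamma_l\) is \(\gamma_l\sum_ie_i\theta_{il}\), where \(\theta_{il}\) is \(1\), \(\eta^2\) or \(a_l+(1-a_l)\bar\eta^2\), according as instruction \(i\) ignores, increments or tests counter \(l\). Update the configuration \(\mu=(e,\gamma_1,\gamma_2)\) by
\[
\mu^+=\big[c\,?\,[a\,?\,\mu_{\rm init}:\Phi(\mu,a_1,a_2,\eta)]:\mu\big],
\]
where \(\mu_{\rm init}\) is the initial configuration. Add the check \(e_{\rm halt}=0\).

On a valid trajectory, the machine is eventually restarted at every \(2^k\)-th tick, whatever its registers held before. Between restarts it performs \(2^k-1\geq K_r\geq\exp_r(2)\) steps. Its counters stay below \(2^k\), so these steps are simulated correctly. If the word is in the language, the last check must fail, and no valid trajectory exists. If it is not, then the periodic orbit of the clocks, with the machine started just after a restart, is valid. The system is therefore observable if and only if the word is in the language. Its coefficients are rational, its degree is bounded by an absolute constant, and it is constructed in elementary time. \qed

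\begin{remark}\label{rem: ops}
Take \(r\) levels of the self-checking clock, and add the check that the slowest clock equals zero. This gives difference equations over \(\mathbb Q\), of degree at most four in \(O(r)\) unknown sequences. They can be satisfied for \(K_r-1\) consecutive time steps, but they have no infinite real solution. They have no infinite complex solution either. Over \(\C\), a pair with \(X^2+Y^2=1\) corresponds to the nonzero number \(z=X+\mathrm{i}Y\), with \(\psi(z)=(z+1)^2/(4z)\), and the argument above applies unchanged. Hence no elementary bound on the length of a partial solution can certify that a system of difference equations is solvable.
\end{remark}

\begin{thebibliography}{99}

\bibitem{willems}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, no.~4, pp. 325--329, 2005.

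\bibitem{yu}
Y.~Yu, S.~Talebi, H.~J. van Waarde, U.~Topcu, M.~Mesbahi, and B.~A\c{c}\i kme\c{s}e, ``On controllability and persistency of excitation in data-driven control: Extensions of Willems' fundamental lemma,'' in \emph{IEEE Conf. Decision Control}, 2021, pp. 6485--6490.

\bibitem{berberich}
J.~Berberich and F.~Allg\"ower, ``A trajectory-based framework for data-driven system analysis and control,'' in \emph{Eur. Control Conf.}, 2020, pp. 1365--1370.

\bibitem{rueda}
J.~G. Rueda-Escobedo and J.~Schiffer, ``Data-driven internal model control of second-order discrete Volterra systems,'' in \emph{IEEE Conf. Decision Control}, 2020, pp. 4572--4579.

\bibitem{yuan}
Z.~Yuan and J.~Cort\'es, ``Data-driven optimal control of bilinear systems,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp. 2479--2484, 2022.

\bibitem{alsalti}
M.~Alsalti, V.~G. Lopez, J.~Berberich, F.~Allg\"ower, and M.~A. M\"uller, ``Data-based control of feedback linearizable systems,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~11, pp. 7014--7021, 2023.

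\bibitem{shang}
X.~Shang, J.~Cort\'es, and Y.~Zheng, ``Willems' fundamental lemma for nonlinear systems with Koopman linear embedding,'' \emph{IEEE Control Syst. Lett.}, vol.~8, pp. 3135--3140, 2024.

\bibitem{sasfi}
A.~Sasfi, F.~D\"orfler, I.~Markovsky, and J.~Eising, ``Data-driven control of polynomial systems using implicit methods,'' arXiv:2611.24600, 2026.

\bibitem{rouchaleau}
E.~D. Sontag and Y.~Rouchaleau, ``On discrete-time polynomial systems,'' \emph{Nonlinear Anal.}, vol.~1, no.~1, pp. 55--64, 1976.

\bibitem{sontag}
E.~D. Sontag, ``On the observability of polynomial systems, I: Finite-time problems,'' \emph{SIAM J. Control Optim.}, vol.~17, no.~1, pp. 139--151, 1979.

\bibitem{benedikt}
M.~Benedikt, T.~Duff, A.~Sharad, and J.~Worrell, ``Polynomial automata: Zeroness and applications,'' in \emph{ACM/IEEE Symp. Logic Comput. Sci.}, 2017.

\bibitem{clemente}
L.~Clemente, M.~Donten-Bury, F.~Mazowiecki, and M.~Pilipczuk, ``On rational recursive sequences,'' in \emph{Symp. Theor. Aspects Comput. Sci.}, 2023.

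\bibitem{novikov}
D.~Novikov and S.~Yakovenko, ``Trajectories of polynomial vector fields and ascending chains of polynomial ideals,'' \emph{Ann. Inst. Fourier}, vol.~49, no.~2, pp. 563--609, 1999.

\bibitem{ops}
A.~Ovchinnikov, G.~Pogudin, and T.~Scanlon, ``Effective difference elimination and Nullstellensatz,'' \emph{J. Eur. Math. Soc.}, vol.~22, no.~8, pp. 2419--2452, 2020.

\bibitem{boulle}
N.~Boull\'e, D.~Halikias, S.~E. Otto, and A.~Townsend, ``A zero-one law for one-shot system identification,'' arXiv:2607.15832, 2026.

\bibitem{coulson}
J.~Coulson, J.~Lygeros, and F.~D\"orfler, ``Data-enabled predictive control: In the shallows of the DeePC,'' in \emph{Eur. Control Conf.}, 2019, pp. 307--312.

\bibitem{schmitz}
S.~Schmitz, ``Complexity hierarchies beyond elementary,'' \emph{ACM Trans. Comput. Theory}, vol.~8, no.~1, 2016.

\bibitem{heintz}
J.~Heintz, ``Definability and fast quantifier elimination in algebraically closed fields,'' \emph{Theor. Comput. Sci.}, vol.~24, no.~3, pp. 239--277, 1983.

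\bibitem{schnorr}
J.~Heintz and C.-P. Schnorr, ``Testing polynomials which are easy to compute,'' in \emph{ACM Symp. Theory Comput.}, 1980, pp. 262--272.

\bibitem{basu}
S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd~ed. Springer, 2006.

\bibitem{minsky}
M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\end{thebibliography}

\end{document}
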